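\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,titlesec}
\renewcommand{\thesection}{\Roman{section}}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection.}{0.5em}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{0.5em}{}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\R}{\mathbf{R}}

\title{Averaging Depth in Algebraic Diversity:\\
Linearly Many Elements Suffice for Every Group}
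\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-averaged estimator $\F_G(\x)$ averages the outer product of one observation $\x\in\C^M$ over a finite group $G$, whose order may be exponential in $M$. We determine how many group elements this average requires. Our \emph{Linear Depth Theorem} states that every unitary representation of every finite group has a fixed weighted set of $O(M/\eps^2)$ elements whose average lies between $(1-\eps)\F_G(\x)$ and $(1+\eps)\F_G(\x)$ in the semidefinite order, with probability $0.99$, for a Gaussian observation with any $G$-invariant covariance. The set depends on neither the observation nor the covariance. The dependence on $M$ and $\eps$ is optimal at small fixed failure probability. The proof gives a \emph{Simultaneous Sparsification Theorem}, which extends the linear-size spectral sparsification of Batson, Spielman and Srivastava from one known frame to most realizations of a random frame. For guarantees at every observation the linear law is false: every choice of elements and weights in the Pauli group needs $\Omega(M\log M)$ terms. In that setting we show that $O(M\log^2M)$ terms suffice for all groups.
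\end{abstract}

\noindent\textbf{Index Terms}: Algebraic diversity, group-averaged estimator, averaging depth, PASE, spectral sparsification, tight frames, matrix discrepancy, twirling.

\section{Introduction}

\noindent\textbf{H}ow much of a group must be visited in order to average over it? Thornton's framework of algebraic diversity~\cite{thornton,principles} estimates a covariance matrix from one observation by
\begin{equation}\label{eq:FG}
\F_G(\x)=\frac1{|G|}\sum_{g\in G}[\rho(g)\x][\rho(g)\x]^H,
\end{equation}
where $\rho$ is a unitary representation on $\C^M$ that commutes with the covariance. The transformed copies of $\x$ stand in for independent snapshots. An ordinary Gaussian sample covariance reaches relative accuracy $\eps$ after about $M/\eps^2$ snapshots. If copies and snapshots are comparable resources, the sum~\eqref{eq:FG} should be essentially complete after the same number of terms, however large $G$ may be.

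The number of terms is called the \emph{averaging depth}. It is studied in~\cite{thornton} under the name permutation-averaged spectral estimation (PASE). That paper proposes depth $M$ for matched groups of order $M$. For larger groups it prescribes depth $|G|$, which is often infeasible. We prove that a depth proportional to $M$ is enough for all groups.

Two standard approaches fall short of this. Independent sampling from $G$ loses a logarithm: for the cyclic shifts every element is needed, and collecting them all takes about $M\log M$ draws. Spectral sparsification~\cite{bss} selects $O(M/\eps^2)$ terms, but its selection depends on $\x$ and uses the very sum we want to compute. We need one selection, made in advance, that is correct for most observations.

We make the selection by running a random process on the \emph{expected} Gram matrix of the orbit, which consists of character values. The process updates a resolvent so that it is an exact martingale. When the same updates are applied to the Gram matrix of an actual observation, the difference between the two processes has no drift, and we show that its entries stay small. A decision that is safe for the expected matrix is therefore safe for most observations.

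\subsection{Contributions}

\begin{enumerate}
\item \textbf{Linear Depth Theorem} (Theorem~\ref{thm:main}). For every finite group and every unitary representation, $O(M/\eps^2)$ fixed weighted elements reproduce $\F_G(\x)$ to relative accuracy $\eps$ for most observations. Proposition~\ref{prop:lower} gives matching lower bounds.

\item \textbf{Simultaneous Sparsification Theorem} (Theorem~\ref{thm:sim}). A random tight frame has a nonrandom sparsifier of linear size if its inner products fluctuate no more than those of independent random vectors. This statement involves no group.

\item \textbf{The price of uniformity} (Theorems~\ref{thm:pauli} and~\ref{thm:uniform}). For fixed $\eps$, the depth required to serve all observations, in the worst representation of dimension $M$, lies between the orders $M\log M$ and $M\log^2M$.
\end{enumerate}

\subsection{Notation}

The conjugate transpose is $(\cdot)^H$ and the semidefinite order is $\preceq$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell_2$ and $\ell_1$ norms. The letters $C,c$ denote positive absolute constants that may change between occurrences. In particular they do not depend on $G$ or $\rho$.

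\subsection{Organization}

Section~\ref{sec:frame} reduces the problem to one about a random tight frame. Section~\ref{sec:sim} sparsifies such frames. Section~\ref{sec:main} proves the Linear Depth Theorem and its optimality. Section~\ref{sec:uniform} treats guarantees for all observations. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the limits of the results and conclude.

\subsection{Related Work}

\textbf{Invariant covariance estimation.} The statistical benefit of the complete average was analyzed by Shah and Chandrasekaran~\cite{shah}. We take that average as the target and ask how short a sum can replace it. The question comes from~\cite{thornton}, but no result of that paper is used in our proofs.

\textbf{Spectral sparsification.} Batson, Spielman and Srivastava~\cite{bss} sparsify one given frame, and Marcus, Spielman and Srivastava~\cite{mss} allow equal weights when the vectors have equal norms. Applying these theorems to all matrix coefficients of $\rho$ gives a selection independent of $\x$, but its size can be of order $M^2/\eps^2$. Independent sampling~\cite{rudelson} gives $O(M\log M)$ elements for a given observation and fixed $\eps$. This is the best earlier bound we know for the general problem, and Theorem~\ref{thm:main} removes its logarithm.

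\textbf{Randomizing maps and approximate twirls.} Aubrun~\cite{aubrun} proved that $O(M\log^6M/\eps^2)$ random elements serve all inputs when $\rho$ is irreducible, and that $O(M/\eps^2)$ do so for the full unitary group. Lancien and Majenz~\cite{lm} treated tensor-power twirls with additive error and polylogarithmic overhead. Theorem~\ref{thm:pauli} shows that the linear bound for the unitary group cannot extend to all groups, even with the best choice of elements and weights.

\textbf{Sparse group averaging.} Results in the line of Alon and Roichman~\cite{ar}, recently developed for data augmentation~\cite{twj,tw}, approximate the averaging projection by a short random sum. Applied to $\x\x^H$, they give an additive error proportional to $\|\x\|^2$. Every eigenvalue of $\F_G(\x)$ may equal $\|\x\|^2/M$, so this route gives relative accuracy only at depth $M^2$ or more.

\textbf{Techniques.} Control of eigenvalues through rank-one updates of a resolvent is the barrier method of~\cite{bss}, randomized in~\cite{sv}. Sparsification by repeated partial signing follows Reis and Rothvoss~\cite{rr}. Cancelling the drift of a resolvent is also the idea behind the method of characteristics for random matrices~\cite{vsw}. Our contribution is the coupling that transfers one signing to most realizations of a frame. Section~\ref{sec:uniform} combines a reduction to trace-norm balls as in~\cite{liu}, matrix multiplicative weights~\cite{trw}, a decomposition by magnitude as in~\cite{hr}, and offset symmetrization~\cite{lrs}.

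\section{Mathematical Framework}\label{sec:frame}

\subsection{Designs and Observation Models}

Let $\rho_\lambda$ run over the distinct irreducible constituents of $\rho$, with dimensions $d_\lambda$ and multiplicities $m_\lambda\ge1$. In a suitable orthonormal basis, $\x$ is a list of matrices $X_\lambda\in\C^{d_\lambda\times m_\lambda}$, and $g$ acts by $X_\lambda\mapsto\rho_\lambda(g)X_\lambda$. Put
\begin{equation}\label{eq:r}
k_\lambda=\min(d_\lambda,m_\lambda),\qquad r=\sum_\lambda d_\lambda k_\lambda\le M .
\end{equation}
We will see that $r$ is the largest possible rank of $\F_G(\x)$.

\begin{definition}[Faithful Design]
A \emph{design} is a probability vector $w=(w_g)_{g\in G}$. Its \emph{depth} is its number of nonzero entries, and its estimator is $\F_w(\x)=\sum_gw_g[\rho(g)\x][\rho(g)\x]^H$. The design is \emph{$\eps$-faithful at $\x$} if
\[
(1-\eps)\F_G(\x)\preceq\F_w(\x)\preceq(1+\eps)\F_G(\x).
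\]
\end{definition}

\begin{definition}[Matched Observation]
A random observation is \emph{matched} if its law is unchanged by $(X_\lambda)\mapsto(U_\lambda X_\lambda)$ for all unitary matrices $U_\lambda\in U(d_\lambda)$.
\end{definition}

\begin{remark}
If $\R$ commutes with $\rho(G)$, Schur's lemma shows that it commutes with all these maps. Hence the circular Gaussian vector $\x\sim\mathcal{CN}(0,\R)$ is matched. This covers a Gaussian signal with invariant covariance in white or invariant colored Gaussian noise, at any SNR. Arbitrary mixtures of such laws are also matched.
\end{remark}

\subsection{The Canonical Frame}

Given matrices $W_\lambda\in\C^{d_\lambda\times k_\lambda}$ with orthonormal columns, stack the entries of the following blocks into a vector:
\begin{equation}\label{eq:vg}
v_g=\bigl(\sqrt{d_\lambda}\,\rho_\lambda(g)W_\lambda\bigr)_\lambda\in\C^r .
\end{equation}

\begin{lemma}[Canonical Frame]\label{lem:frame}
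The vectors~\eqref{eq:vg} have the following properties.
\begin{enumerate}
\item[(i)] $\|v_g\|^2=r$. There is a design $w^0$ of depth at most $r^4$ such that $\sum_gw^0_gv_gv_g^H=I_r$ for every choice of $(W_\lambda)$.
\item[(ii)] Suppose that the column space of each $W_\lambda$ contains that of $X_\lambda$. If $\|\sum_gw_gv_gv_g^H-I_r\|\le\eps$, then $w$ is $\eps$-faithful at $\x$. Moreover $\rank\F_G(\x)\le r$, with equality if each $X_\lambda$ has rank $k_\lambda$.
\item[(iii)] If the $W_\lambda$ are independent and Haar distributed, then for all $g,h\in G$,
\[
\E\,v_g^Hv_h=\sum_\lambda k_\lambda\Tr\rho_\lambda(g^{-1}h),\qquad
\bigl(\E|v_g^Hv_h-\E\,v_g^Hv_h|^{16}\bigr)^{1/16}\le C\sqrt r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i).} The norm is immediate, and the Schur orthogonality relations give $|G|^{-1}\sum_gv_gv_g^H=I_r$. Let $p_g$ list the entries of all $\rho_\lambda(g)$. Its length is $\sum d_\lambda^2\le r^2$. The Hermitian matrices $p_gp_g^H$ have a common trace, so they lie in a real affine space of dimension at most $r^4-1$. By Carath\'eodory's theorem, their average is a convex combination of at most $r^4$ of them. The same weights work for $v_gv_g^H$, since $v_g$ is the image of $p_g$ under a linear map independent of $g$.

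\textit{Part (ii).} Write $X_\lambda=W_\lambda B_\lambda$, and let $T:\C^r\to\C^M$ send $(Y_\lambda)$ to $(d_\lambda^{-1/2}Y_\lambda B_\lambda)$. Then $\rho(g)\x=Tv_g$, so
\[
\F_G(\x)=TT^H,\qquad \F_w(\x)=T\Bigl(\sum_gw_gv_gv_g^H\Bigr)T^H .
\]
Both claims follow, because $T$ is injective when each $B_\lambda$ has rank $k_\lambda$.

\textit{Part (iii).} The inner product is the sum of the independent variables $Z_\lambda=d_\lambda\Tr(W_\lambda^H\rho_\lambda(g^{-1}h)W_\lambda)$. The formula for the mean follows from $\E W_\lambda W_\lambda^H=(k_\lambda/d_\lambda)I$. A real function on $U(d)$ that is $\Lambda$-Lipschitz in the Frobenius norm deviates from its Haar mean by $t$ with probability at most $2\exp(-dt^2/(12\Lambda^2))$~\cite{meckes}. Regard $W_\lambda$ as the first $k_\lambda$ columns of a Haar unitary. Then $Z_\lambda$ is $2d_\lambda\sqrt{k_\lambda}$-Lipschitz, so its centered real and imaginary parts are subgaussian with variance parameter $Cd_\lambda k_\lambda$. These parameters add over independent variables, and their sum is $Cr$.
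\end{proof}

\section{Simultaneous Sparsification}\label{sec:sim}

\subsection{One Signing for Most Realizations}

The next lemma is the core of the paper. Its vectors may be arbitrarily dependent, and their expected Gram matrix need not be close to diagonal.

\begin{lemma}[Simultaneous Partial Signing]\label{lem:sign}
Let $a_1,\dots,a_m$ be random vectors in $\C^r$, with $m\ge4$. Put $K_{jk}=a_j^Ha_k$ and $\bar K=\E K$. Suppose that $\delta\ge m^{-3/4}$ and, for all $j,k$,
\begin{equation}\label{eq:hyp}
\bar K_{jj}\le\delta,\qquad\|\bar K\|_F^2\le\delta m,\qquad
\E|K_{jk}-\bar K_{jk}|^{16}\le(\delta/m)^8 .
\end{equation}
If $7\sqrt\delta\le u\le1/4$, there is a nonrandom $\xi\in\{-1,0,1\}^m$ with $\lfloor m/4\rfloor$ nonzero entries such that
\[
\Pr\Bigl[\,\Bigl\|\sum_i\xi_ia_ia_i^H\Bigr\|>u\,(1+4\|K\|)\Bigr]\le C(\delta/u^2)^8 .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: a walk that uses only $\bar K$.} We maintain two Hermitian $m\times m$ matrices $D^s$, indexed by $s=\pm1$, and a set $J$ of active indices. Initially $D^s=\bar K/u$, $J=\{1,\dots,m\}$ and $\xi=0$. To \emph{prune} means to remove indices $j$ from $J$, one at a time, as long as some $j\in J$ violates one of the conditions
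\begin{equation}\label{eq:active}
D^s_{jj}\le u,\qquad \sum_{k\in J}|D^s_{jk}|^2\le1\qquad(s=\pm1).
\end{equation}
Prune at the start. Then perform the following step $\lfloor m/4\rfloor$ times, stopping early if $|J|<m/2$. Choose $i$ uniformly from $J$, let $\xi_i$ be a fresh uniform sign, and update
\begin{equation}\label{eq:update}
D^s_{jk}\leftarrow D^s_{jk}+s\xi_iD^s_{ji}D^s_{ik}\qquad(1\le j,k\le m).
\end{equation}
Remove $i$ from $J$ and prune again. All quantities are frozen once the walk stops. The walk is independent of the vectors $a_j$, and~\eqref{eq:active} holds for every $j\in J$ before each step.

\textit{Step 2: the walk usually finishes.} Fix $s$ and drop it from the notation. With $p=D^{1/2}e_i$, the update replaces $D$ by $D^{1/2}(I\pm pp^H)D^{1/2}$. Since $\|p\|^2=D_{ii}<1$, the matrix $D$ remains positive semidefinite. Each $D_{jj}$ is thus a nonnegative martingale starting at or below $\delta/u$. By the maximal inequality, it ever exceeds $u$ with probability at most $\delta/u^2$.

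For the second condition, let $\Phi$ be $\sum_{j,k\in J}|D_{jk}|^2$ plus the number of indices pruned so far for violating that condition with this $s$. Removing an index never increases $\Phi$. Given $i$, the update increases $\Phi$ in expectation by
\[
\Bigl(\sum_{j\in J}|D_{ij}|^2\Bigr)^2\le\sum_{j\in J}|D_{ij}|^2 ,
\]
whose average over $i\in J$ is at most $2\Phi/m$. The final value of $\E\Phi$ is therefore at most $(1+2/m)^{m/4}\delta m/u^2\le2\delta m/u^2$.

Summing over both conditions and both values of $s$, the expected number of pruned indices is at most $6\delta m/u^2<m/8$. With probability at least $1/2$, at most $m/4$ indices are pruned. In that case $|J|\ge m/2$ throughout, and the walk performs all its steps.

\textit{Step 3: the same walk on the random vectors.} Define Hermitian $r\times r$ matrices by $H^s=I/u$ initially, and at each step
\begin{equation}\label{eq:H}
H^s\leftarrow H^s+s\xi_iH^sa_ia_i^HH^s .
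\end{equation}
The matrix with entries $a_j^HH^sa_k$ starts at $K/u$ and obeys the recursion~\eqref{eq:update}. Fix $s$ again, and consider the Hermitian matrix $N_{jk}=a_j^HHa_k-D_{jk}$. A step adds $s\xi_i\Delta^i_{jk}$ to $N_{jk}$, where
\[
\Delta^i_{jk}=D_{ji}N_{ik}+N_{ji}D_{ik}+N_{ji}N_{ik}.
\]
In the rest of this step all sums run over $J$. Set $y_i=\sum_j|N_{ij}|^{16}$ and $Y=\sum_iy_i$. We claim that, conditionally on the vectors and the past of the walk, the next value $Y'$ satisfies
\begin{equation}\label{eq:growth}
\E\,Y'\le(1+C/m)\,Y\qquad\text{whenever }Y\le m^{-6}.
\end{equation}
For complex $z,h$ and a uniform sign $\sigma$, the first-order term cancels and
$\E|z+\sigma h|^{16}\le|z|^{16}+C(|z|^{14}|h|^2+|h|^{16})$. Shrinking $J$ can only decrease $Y$. Since $|J|\ge m/2$,
\[
\E\,Y'\le Y+\frac Cm\sum_{i,j,k}\Bigl(|N_{jk}|^{14}|\Delta^i_{jk}|^2+|\Delta^i_{jk}|^{16}\Bigr).
\]
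Up to a constant factor, the three terms of $\Delta^i_{jk}$ may be treated separately. For the first, the row condition in~\eqref{eq:active} gives
\begin{gather*}
\sum_{i,j,k}|N_{jk}|^{14}|D_{ji}|^2|N_{ik}|^2
\le\sum_{i,j,k}|D_{ji}|^2\bigl(|N_{jk}|^{16}+|N_{ik}|^{16}\bigr)\le2Y,\\
\sum_{i,j,k}|D_{ji}|^{16}|N_{ik}|^{16}\le Y .
\end{gather*}
The second term is symmetric to the first. For the third, two applications of H\"older's inequality give
\[
\sum_{i,j,k}|N_{jk}|^{14}|N_{ji}|^2|N_{ik}|^2
\le Y^{7/8}\sum_iy_i^{1/4}\le m^{3/4}Y^{9/8}\le Y,
\]
and $\sum_{i,j,k}|N_{ji}|^{16}|N_{ik}|^{16}=\sum_iy_i^2\le Y^2\le Y$. This proves~\eqref{eq:growth}.

By~\eqref{eq:hyp}, initially $\E Y\le m^{-6}(\delta/u^2)^8$. Stop $Y$ when it first exceeds $m^{-6}$, iterate~\eqref{eq:growth} at most $m/4$ times, and apply Markov's inequality. The event $\mathcal B$ that $Y$ ever exceeds $m^{-6}$, for either value of $s$, has probability at most $C(\delta/u^2)^8$. This probability is over both the walk and the vectors. By Step~2 and independence, we can \emph{fix} an outcome of the walk that performs all its steps and for which $\mathcal B$ has probability at most $2C(\delta/u^2)^8$ over the vectors. This outcome defines $\xi$.

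\textit{Step 4: the norm bound.} Suppose that $\mathcal B$ does not occur. At the step that selects $i$, the number $\alpha_i=a_i^HH^sa_i$ satisfies
\[
\alpha_i=D^s_{ii}+N_{ii}\le u+m^{-3/8}\le u+\sqrt\delta\le2u\le\tfrac12 .
\]
By induction, using the factorization in Step~2, $H^s$ stays positive definite and $\alpha_i\ge0$. The Sherman--Morrison formula shows that~\eqref{eq:H} subtracts $\tau_ia_ia_i^H$ from $(H^s)^{-1}$, where
\[
\tau_i=\frac{s\xi_i}{1+s\xi_i\alpha_i}=s\xi_i-\frac{\alpha_i}{1+s\xi_i\alpha_i}\ge s\xi_i-4u .
\]
At the end, $uI-\sum_{i:\xi_i\ne0}\tau_ia_ia_i^H=(H^s)^{-1}\succ0$. Hence
\[
s\sum_i\xi_ia_ia_i^H\preceq uI+4u\sum_ia_ia_i^H\preceq u\,(1+4\|K\|)\,I
\]
for both values of $s$.
\end{proof}

\subsection{The Sparsification Theorem}

\begin{theorem}[Simultaneous Sparsification]\label{thm:sim}
Let $w^0$ be a fixed probability vector on a set $\Omega$ of size at most $r^4$. Let $(v_g)_{g\in\Omega}$ be random vectors in $\C^r$ that always satisfy $\|v_g\|^2=r$ and $\sum_gw^0_gv_gv_g^H=I_r$. Suppose that, for some $b\ge1$ and all $g,h$,
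\begin{equation}\label{eq:fluct}
\bigl(\E|v_g^Hv_h-\E\,v_g^Hv_h|^{16}\bigr)^{1/16}\le b\sqrt r .
\end{equation}
For all $\eps,\beta\in(0,1/2]$ there is a nonrandom probability vector $w$ on $\Omega$, with at most $Cb^2r\eps^{-2}\beta^{-1/8}$ nonzero entries, such that
\[
\Pr\Bigl[\,\Bigl\|\sum_gw_gv_gv_g^H-I_r\Bigr\|\le\eps\Bigr]\ge1-\beta .
\]
\end{theorem}

\begin{proof}
Put $n_*=C_*b^2r\eps^{-2}\beta^{-1/8}$. Starting from $w^0$, we construct nonrandom nonnegative weights $w^t$ with support sizes $n_t$ satisfying $n_{t+1}\le\frac{31}{32}n_t$. We stop as soon as $n_t\le n_*$. For each round before that, set
\[
\theta_t=n_*/n_t<1,\qquad u_t=c_*\eps\theta_t^{1/4},\qquad\delta_t=120\,b^2r/n_t .
\]
Then
\begin{equation}\label{eq:ratio}
\frac{\delta_t}{u_t^2}=\frac{120}{c_*^2C_*}\,\beta^{1/8}\theta_t^{1/2}.
\end{equation}
The $\theta_t$ grow geometrically, so the partial sums of $\theta_t^{1/4}$ and of $\theta_t^4$ are bounded by absolute constants. Choose $c_*$ so that $\sum7u_t\le\eps/3$. Then choose $C_*\ge8$ so that~\eqref{eq:ratio} is at most $1/49$ and $\sum C(\delta_t/u_t^2)^8\le\beta$, with $C$ from Lemma~\ref{lem:sign}.

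Let $A_t=\sum_gw^t_gv_gv_g^H$. We maintain the statement
\begin{equation}\label{eq:inv}
\Pr\Bigl[\|A_t-I\|>\sum_{j<t}7u_j\Bigr]\le\sum_{j<t}C(\delta_j/u_j^2)^8 ,
\end{equation}
which holds for $t=0$. Assume it for $t$, with $n_t>n_*$. Then $\|A_t\|\le3/2$ with probability at least $1/2$. The nonrandom number $\sum_gw^t_g=\Tr A_t/r$ is therefore at most $3/2$, and the $m=\lceil n_t/2\rceil$ smallest positive weights are each at most $3/n_t$. Consider the corresponding vectors $a_g=\sqrt{w^t_g}\,v_g$ and their Gram matrix $K$. Note that $\|K\|\le\|A_t\|$ and $\rank K\le r$.

We check the hypotheses of Lemma~\ref{lem:sign} with $\delta=\delta_t$. The diagonal entries of $K$ are at most $3r/n_t$. The entries of $K-\bar K$ have $L^{16}$ norm at most $3b\sqrt r/n_t\le\sqrt{\delta_t/m}$. Also $\delta_t\ge r/m\ge m^{-3/4}$, because $n_t\le2m$ and $m\le r^4$. Finally, $\E\|K-\bar K\|_F^2\le9b^2r$, so by Markov's inequality some outcome has both $\|K-\bar K\|_F\le6b\sqrt r$ and $\|A_t\|\le3/2$. Evaluating at that outcome gives
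\[
\|\bar K\|_F^2\le\bigl(\tfrac32\sqrt r+6b\sqrt r\bigr)^2\le60\,b^2r\le\delta_tm .
\]

Take $\xi$ from the lemma with $u=u_t$, extended by zero to $\Omega$. Replacing $\xi$ by $-\xi$ if necessary, at least half of its nonzero entries are $-1$. Put $w^{t+1}_g=(1+\xi_g)w^t_g$. The support loses at least $\frac12\lfloor m/4\rfloor\ge n_t/32$ points. Since $A_{t+1}-A_t=\sum_g\xi_ga_ga_g^H$, and $1+4\|K\|\le7$ when $\|A_t\|\le3/2$, the lemma gives~\eqref{eq:inv} for $t+1$.

When the process stops, $\|A_t-I\|\le\eps/3$ with probability at least $1-\beta$. Taking traces shows that the total weight is within $\eps/3$ of $1$. Dividing by it gives a probability vector with error at most $(2\eps/3)/(1-\eps/3)\le\eps$ on the same event.
\end{proof}

\begin{remark}
Some restriction on the fluctuations is necessary. Let $|\Omega|=r^2$, let $\phi:\Omega\to\{1,\dots,r\}$ be a uniformly random map with equal fibers, and put $v_g=\sqrt r\,e_{\phi(g)}$. Every realization has an exact sparsifier of size $r$. A set fixed in advance faces the coupon collector's problem and needs order $r\log r$ points.
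\end{remark}

\section{The Linear Depth Theorem}\label{sec:main}

\subsection{Sufficiency}

\begin{theorem}[Linear Depth]\label{thm:main}
Let $\rho:G\to U(M)$ be any representation of any finite group, let $r\le M$ be given by~\eqref{eq:r}, and let $\eps,\beta\in(0,1/2]$. There is a design $w$, depending only on $\rho,\eps,\beta$, of depth
\[
n\le\frac{C\,r}{\eps^2\beta^{1/8}}
\]
such that every matched observation satisfies
\[
\Pr\bigl[(1-\eps)\F_G(\x)\preceq\F_w(\x)\preceq(1+\eps)\F_G(\x)\bigr]\ge1-\beta .
\]
In particular this holds for $\x\sim\mathcal{CN}(0,\R)$, for every $\R$ that commutes with $\rho(G)$.
\end{theorem}

\begin{proof}
Let the $W_\lambda$ be independent and Haar distributed. By Lemma~\ref{lem:frame}(i) and~(iii), the canonical frame on the support of $w^0$ satisfies the hypotheses of Theorem~\ref{thm:sim} with an absolute constant $b$. Let $w$ be the resulting design.

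Given a matched observation $(X_\lambda)$, choose measurably matrices $W^0_\lambda$ with $k_\lambda$ orthonormal columns whose span contains the columns of $X_\lambda$. Let $U_\lambda$ be Haar unitaries, independent of each other and of $\x$. The observation $(U_\lambda X_\lambda)$ has the law of $\x$. Its column spaces lie in those of $W_\lambda=U_\lambda W^0_\lambda$, and these matrices are independent and Haar distributed. Lemma~\ref{lem:frame}(ii) completes the proof.
\end{proof}

\begin{remark}
Given $w^0$, the walks that select the design read only the values of $\sum_\lambda k_\lambda\Tr\rho_\lambda$. If $m_\lambda\le d_\lambda$ for all $\lambda$, as for every transitive permutation representation, this function is just $\Tr\rho(g)$.
\end{remark}

The PASE estimator of~\cite{thornton} is the equally weighted average $\hat\R_n=\frac1n\sum_{i=1}^n[\rho(g_i)\x][\rho(g_i)\x]^H$. The theorem has the following consequences for spectra and for this estimator.

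\begin{corollary}[Spectra and Equal Weights]\label{cor:pase}
Suppose that $w$ has depth $n$ and is $\eps$-faithful at $\x$, with $\eps\le1/2$.
\begin{enumerate}
\item[(i)] $\F_w(\x)$ and $\F_G(\x)$ have the same range. Each ordered eigenvalue of the first is within a factor $1\pm\eps$ of the corresponding eigenvalue of the second.
\item[(ii)] There is a list of $n'\le3n/\eps$ elements, with repetitions and depending only on $w$ and $\eps$, for which
\[
\hat\R_{n'}\succeq(1-2\eps)\F_G(\x),\qquad\|\hat\R_{n'}-\F_G(\x)\|_1\le4\eps\Tr\F_G(\x).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part~(i) follows from the definition and the Courant--Fischer theorem. For part~(ii), put $Q=\lceil n/\eps\rceil$ and list $g$ exactly $\lceil Qw_g\rceil$ times. Then $n'\le Q+n\le(1+\eps)Q$, so $\hat\R_{n'}\succeq\F_w(\x)/(1+\eps)\succeq(1-2\eps)\F_G(\x)$. Both $\hat\R_{n'}$ and $\F_G(\x)$ have trace $\|\x\|^2$. The positive semidefinite matrix $\hat\R_{n'}-(1-2\eps)\F_G(\x)$ thus has trace $2\eps\|\x\|^2$, and the triangle inequality gives the last claim.
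\end{proof}

\subsection{Necessity}

\begin{proposition}[Optimality]\label{prop:lower}
Let $\x\sim\mathcal{CN}(0,I_M)$ and $0<\eps<1$. Suppose that a design of depth $n$ is $\eps$-faithful at $\x$ with probability at least $1-\beta>0$.
\begin{enumerate}
\item[(i)] For every representation, $n\ge r$.
\item[(ii)] There is an absolute constant $\beta_0>0$ such that, if $\beta<\beta_0$ and $\rho$ is irreducible, then
\[
n\ge\frac{M^2}{1+4\eps^2M}\ge\frac15\min\bigl(M/\eps^2,\,M^2\bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Part (i).} Almost surely $\rank\F_G(\x)=r$, while $\rank\F_w(\x)\le n$.

\textit{Part (ii).} Here $\F_G(\x)=\|\x\|^2I/M$. Put $z=\x/\|\x\|$ and $Q(z)=M^2\|\F_w(z)-\F_G(z)\|_F^2$. Expanding the square,
\[
Q(z)=M^2\sum_{g,h}w_gw_h\,|z^H\rho(g^{-1}h)z|^2-M .
\]
For a unitary $U$ we have $\E|z^HUz|^2=(|\Tr U|^2+M)/(M(M+1))$. Keep the terms $|\Tr U|^2$ only for $g=h$, and use $\sum w_g^2\ge1/n$. This gives $\E Q\ge\frac M{M+1}(M^2/n-1)$.

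The function $Q$ is a nonnegative homogeneous polynomial of degree four. The $L^1$ and $L^2$ norms of Gaussian polynomials of degree four are equivalent up to an absolute constant~\cite{janson}. As $\|\x\|$ and $z$ are independent, it follows that $\E Q(z)^2\le C(\E Q(z))^2$. By the Paley--Zygmund inequality, $Q(z)\ge\frac12\E Q(z)$ with probability at least some absolute $\beta_0>0$. Faithfulness implies $Q(z)\le\eps^2M$. For $\beta<\beta_0$ the two events intersect, and so $M^2/n-1\le4\eps^2M$.
\end{proof}

\section{Designs That Serve Every Observation}\label{sec:uniform}

An arbitrary deterministic signal need not be a matched observation. To cover such signals, we now ask for a design that is faithful at every $\x$.

\subsection{Linear Depth Fails}

The Pauli group on $\C^M$, $M=2^k$, consists of the $k$-fold tensor products of the four Pauli matrices, multiplied by powers of $\sqrt{-1}$. It acts irreducibly. Any two elements commute or anticommute, and at most $2k+1$ of them can anticommute pairwise.

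\begin{theorem}[Superlinear Uniform Depth]\label{thm:pauli}
Let $G$ be the Pauli group with $k\ge10$. If a design satisfies $\F_w(\x)\preceq2\F_G(\x)$ for every $\x$, its depth is at least $(M\log_2M)/32$.
\end{theorem}

\begin{proof}
Merging elements that differ by a phase changes no estimator and does not increase the depth $n$. Pairwise commuting elements have a common unit eigenvector $\x$. Their total weight is then at most $\x^H\F_w(\x)\x\le2/M$. In particular each single weight is at most $2/M$.

Call an element heavy if its weight exceeds $1/(2n)$. The heavy elements have total weight at least $1/2$, so there are at least $M/4$ of them. Put $a=\lfloor k/8\rfloor$ and $b=2k+1$. Then
\[
\binom{a+b}{a}\le16^a\Bigl(\frac{17}{16}\Bigr)^{a+b}=17^a\Bigl(\frac{17}{16}\Bigr)^{b}\le2^{1+0.7k}\le\frac M4 .
\]
Every graph on $\binom{a+b}a$ vertices has a clique of size $a+1$ or an independent set of size $b+1$~\cite{es}. Since no $b+1$ elements anticommute pairwise, some $a+1$ heavy elements commute pairwise. Thus $(a+1)/(2n)\le2/M$, and $n\ge kM/32$.
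\end{proof}

\subsection{Two Logarithms Suffice}

A density matrix is a positive semidefinite matrix of trace one.

\begin{lemma}[Uniform Sampling]\label{lem:sample}
Let $H_1,\dots,H_n$ be independent copies of a random $N\times N$ Hermitian matrix $H$ taking finitely many values, with $N\ge2$, $\Tr H=0$ and $\|H\|\le1$. For a density matrix $S$, put
\[
P(S)=\E(\Tr SH)^2,\qquad P_n(S)=\frac1n\sum_i(\Tr SH_i)^2 .
\]
Let $1/n\le\eta\le1/2$ and $0<\beta\le1/2$. With probability at least $1-\beta$, every $S$ satisfies
\[
|P_n(S)-P(S)|\le\eta\bigl(P_n(S)+P(S)\bigr)+\frac{C\log(2/\eta)}{\eta n}\Bigl(\log N\log n+\log\frac1\beta\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\gamma_j=2^{-j}$, $q=\lceil\log_2(88/\eta)\rceil$, $\ell_0=\lceil\log_2n\rceil$ and $j_0=\ell_0+q\le C\log n$. Until the last step, fix $H_1,\dots,H_n$. For a given $S$ define $f\in[-1,1]^n$ by $f(i)=\Tr SH_i$. Functions of $f$ are applied coordinatewise.

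\textit{Step 1: approximations sharing one entropy budget.} For Hermitian $A$, put $S_A=e^A/\Tr e^A$ and $f_A(i)=\Tr S_AH_i$. Start from $A=0$ and run phases $j=1,\dots,j_0$. In phase $j$, while some index $i$ and sign $s$ satisfy $s(f(i)-f_A(i))>\gamma_j$, add $s\gamma_jH_i$ to $A$.

The relative entropy $\Tr S(\log S-\log S_A)$ is nonnegative and initially at most $\log N$. By the Golden--Thompson inequality and Hoeffding's lemma, one update changes it by at most
\[
-s\gamma_jf(i)+\log\Tr\bigl(S_Ae^{s\gamma_jH_i}\bigr)\le-s\gamma_j\bigl(f(i)-f_A(i)\bigr)+\gamma_j^2/2\le-\gamma_j^2/2 .
\]
Each phase therefore ends. Let $f_j$ be $f_A$ at the end of phase $j$, and let $T_j$ be the total number of updates made by then. We obtain
\begin{equation}\label{eq:budget}
\|f-f_j\|_\infty\le\gamma_j,\qquad\sum_j\gamma_j^2T_j\le\tfrac43\cdot2\log N .
\end{equation}

\textit{Step 2: decomposition of $f^2$.} For $0\le\ell<\ell_0$, let $\phi_\ell(t)=\min(t^2,\gamma_\ell^2)-\min(t^2,\gamma_{\ell+1}^2)$. This function is $2\gamma_\ell$-Lipschitz, takes values in $[0,\gamma_\ell^2]$, and vanishes for $|t|\le\gamma_{\ell+1}$. Put $I_\ell=\{i:|f(i)|>\gamma_{\ell+2}\}$. Then $\phi_\ell(f)$, and $\phi_\ell(f_j)$ for $j\ge\ell+2$, are supported in $I_\ell$. Summing a geometric series for each $i$ gives $\sum_\ell\gamma_\ell^2|I_\ell|\le22\|f\|^2$.

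Set $h_{\ell,\ell+2}=\phi_\ell(f_{\ell+2})$, set $h_{\ell,j}=\phi_\ell(f_j)-\phi_\ell(f_{j-1})$ for $\ell+2<j\le\ell+q$, and set $h_{\ell,j}=0$ otherwise. Then $|h_{\ell,j}|\le6\gamma_\ell\gamma_j\mathbf 1_{I_\ell}$. Let $h_j=\sum_\ell h_{\ell,j}$. For any set of indices $\ell$ we have $(\sum\gamma_\ell)^2\le4\sum\gamma_\ell^2$, and each $\ell$ contributes to at most $q$ values of $j$. Hence
\begin{equation}\label{eq:pieces}
\sum_j\gamma_j^{-2}\|h_j\|^2\le Cq\|f\|^2 .
\end{equation}
Telescoping in $j$ and in $\ell$ also gives
\begin{equation}\label{eq:rest}
\Bigl\|f^2-\sum_jh_j\Bigr\|_1\le n\gamma_{\ell_0}^2+\sum_\ell2\gamma_\ell\gamma_{\ell+q}|I_\ell|\le1+\frac\eta2\|f\|^2 .
\end{equation}

\textit{Step 3: random signs.} Let $\sigma\in\{\pm1\}^n$ be uniform and let $t\ge0$. The vector $h_j$ is determined by $j$ and the list of the first $T_j$ updates. As $S$ varies, at most $j_0(2nj_0)^T$ vectors arise with $T_j=T$. Apply Hoeffding's inequality to each of them and take a union bound over $T\ge0$. With probability at least $1-e^{-t}$, for all $S$ and $j$,
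\[
\langle\sigma,h_j\rangle\le C\|h_j\|\sqrt{(T_j+1)\log n+t}.
\]
Put $L=\log N\log n$. The Cauchy--Schwarz inequality, \eqref{eq:budget} and~\eqref{eq:pieces} now give $\sum_j\langle\sigma,h_j\rangle\le C\|f\|\sqrt{q(L+t)}$. Together with~\eqref{eq:rest} and the arithmetic--geometric mean inequality, this yields
\[
\Psi:=\sup_S\sum_i(\sigma_i-\eta)f(i)^2\le B(L+t),\qquad B=Cq/\eta .
\]
Integrating the tail bound, $\E e^{\Psi/(2B)}\le2e^{L/2}$.

\textit{Step 4: symmetrization.} For either sign, let $Z=n\sup_S[\pm(P_n-P)-\eta(P_n+P)]$. Replace $P$ by the empirical mean of an independent sample, and exchange the $i$th members of the two samples according to $\sigma_i$. By Jensen's inequality, $\E e^{Z/(4B)}\le\E e^{(\Psi+\Psi')/(4B)}$, where $\Psi'$ has the same law as $\Psi$. By Cauchy--Schwarz this is at most $2e^{L/2}$. Markov's inequality for the two signs proves the lemma.
\end{proof}

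\begin{theorem}[Nearly Linear Uniform Depth]\label{thm:uniform}
Let $\rho$ be any unitary representation of a finite group, and let $\eps,\beta\in(0,1/2]$. Draw $n\ge2$ elements independently and uniformly, and weight them equally. If
\[
n\ge C\eps^{-2}\log(2/\eps)\;r\,\bigl(\log(2r)\log n+\log(1/\beta)\bigr),
\]
then with probability at least $1-\beta$ this design is $\eps$-faithful at every $\x\in\C^M$. For fixed $\eps$ and $\beta$, depth $O(r\log^2(2r))$ suffices.
\end{theorem}

\begin{proof}
For $\x,\y\in\C^M$ put $f(g)=\y^H\rho(g)\x$, so that $\y^H\F_w(\x)\y=\sum_gw_g|f(g)|^2$. Let $\pi=\bigoplus_\lambda\rho_\lambda$. Then $f(g)=\Tr(Z\pi(g))$, where $Z=\bigoplus Z_\lambda$ and $Z_\lambda=X_\lambda Y_\lambda^H$ has rank at most $k_\lambda$. Schur orthogonality gives $\E_g|f|^2=\sum\|Z_\lambda\|_F^2/d_\lambda$, so
\[
\|Z\|_1\le\sum_\lambda\sqrt{k_\lambda}\,\|Z_\lambda\|_F\le\bigl(r\,\E_g|f|^2\bigr)^{1/2}.
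\]
There is nothing to prove if $f=0$. Otherwise scale so that $\E_g|f|^2=1/r$, and hence $\|Z\|_1\le1$.

Let $H(g)=\left(\begin{smallmatrix}0&\pi(g)\\ \pi(g)^H&0\end{smallmatrix}\right)$, of size $N\le2r$. Take a singular value decomposition $Z=\sum s_jb_jc_j^H$, and put $z_j=(c_j,b_j)/\sqrt2$. The density matrix $S=\sum s_jz_jz_j^H+(1-\sum s_j)I/N$ satisfies $\Tr SH(g)=\operatorname{Re}f(g)$. The same construction for $-\sqrt{-1}\,Z$ represents $\operatorname{Im}f$.

Apply Lemma~\ref{lem:sample} with $\eta=\eps/6$ and add its inequalities for these two matrices. The number $\kappa=\frac rn\sum_i|f(g_i)|^2$ then satisfies $|\kappa-1|\le\eta(\kappa+1)+\eps/3$, which implies $|\kappa-1|\le\eps$. The event in the lemma does not depend on $\x$ or $\y$.
\end{proof}

\section{Discussion}\label{sec:disc}

The following table collects the required depths for fixed small $\eps$ and $\beta$, in the worst representation of dimension $M$.

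\begin{center}
\begin{tabular}{lll}
\toprule
Guarantee & Lower bound & Upper bound\\
\midrule
One observation, known in advance & $M$ & $O(M)$ \cite{bss}\\
Most matched observations & $M$ & $O(M)$ (Theorem~\ref{thm:main})\\
All observations & $\Omega(M\log M)$ (Theorem~\ref{thm:pauli}) & $O(M\log^2M)$ (Theorem~\ref{thm:uniform})\\
\bottomrule
\end{tabular}
\end{center}

The results compare a short average with the complete one. They do not make the complete average a better estimator. If the group is mismatched, a faithful design inherits its bias, which is consistent with the degradation reported in~\cite{thornton} for samples from $S_M$.

Three questions remain open. The two-sided bound of Theorem~\ref{thm:main} uses unequal weights, and for equal weights at linear depth we prove only Corollary~\ref{cor:pase}(ii). We do not know whether the factor $\beta^{-1/8}$ can be removed for a failure probability that tends to zero with $M$. Finally, one logarithm separates the two bounds in the last row of the table.

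\section{Conclusion}\label{sec:conc}

For a matched observation, the averaging depth is governed by the rank $r\le M$ of the group-averaged estimator, whatever the order of the group. At least $r$ elements are necessary, and $O(r/\eps^2)$ elements, chosen and weighted before the data arrive, give relative accuracy $\eps$. This is the rate at which independent Gaussian snapshots approach their covariance. The depth-$M$ rule proposed for groups of order $M$ thus holds, up to a constant factor, for every finite group, while a guarantee at all observations costs at least one more logarithm.

\begin{thebibliography}{99}

\bibitem{thornton}
M.~A.~Thornton, ``Algebraic diversity: Group-theoretic spectral estimation from single observations,'' arXiv:2604.03634, 2026.

\bibitem{principles}
M.~A.~Thornton, ``Algebraic diversity: Principles of a group-theoretic approach to signal processing,'' arXiv:2604.19983, 2026.

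\bibitem{bss}
J.~Batson, D.~A.~Spielman, and N.~Srivastava, ``Twice-Ramanujan sparsifiers,'' \textit{SIAM J.\ Comput.}, vol.~41, pp.~1704--1721, 2012.

\bibitem{shah}
P.~Shah and V.~Chandrasekaran, ``Group symmetry and covariance regularization,'' \textit{Electron.\ J.\ Statist.}, vol.~6, pp.~1600--1640, 2012.

\bibitem{mss}
A.~W.~Marcus, D.~A.~Spielman, and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \textit{Ann.\ of Math.}, vol.~182, pp.~327--350, 2015.

\bibitem{rudelson}
M.~Rudelson, ``Random vectors in the isotropic position,'' \textit{J.\ Funct.\ Anal.}, vol.~164, pp.~60--72, 1999.

\bibitem{aubrun}
G.~Aubrun, ``On almost randomizing channels with a short Kraus decomposition,'' \textit{Comm.\ Math.\ Phys.}, vol.~288, pp.~1103--1116, 2009.

\bibitem{lm}
C.~Lancien and C.~Majenz, ``Weak approximate unitary designs and applications to quantum encryption,'' \textit{Quantum}, vol.~4, art.~313, 2020.

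\bibitem{ar}
N.~Alon and Y.~Roichman, ``Random Cayley graphs and expanders,'' \textit{Random Structures Algorithms}, vol.~5, pp.~271--284, 1994.

\bibitem{twj}
B.~Tahmasebi, M.~Weber, and S.~Jegelka, ``Data augmentation: A Fourier analysis perspective,'' arXiv:2606.24418, 2026.

\bibitem{tw}
B.~Tahmasebi and M.~Weber, ``Sparse data augmentation for optimization with provable guarantees,'' arXiv:2609.08133, 2026.

\bibitem{sv}
N.~Srivastava and R.~Vershynin, ``Covariance estimation for distributions with $2+\varepsilon$ moments,'' \textit{Ann.\ Probab.}, vol.~41, pp.~3081--3111, 2013.

\bibitem{rr}
V.~Reis and T.~Rothvoss, ``Linear size sparsifier and the geometry of the operator norm ball,'' in \textit{Proc.\ ACM--SIAM Symp.\ Discrete Algorithms}, 2020.

\bibitem{vsw}
P.~von~Soosten and S.~Warzel, ``Random characteristics for Wigner matrices,'' \textit{Electron.\ Commun.\ Probab.}, vol.~24, 2019.

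\bibitem{liu}
Y.-K.~Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' in \textit{Adv.\ Neural Inform.\ Process.\ Syst.}, vol.~24, 2011.

\bibitem{trw}
K.~Tsuda, G.~R\"atsch, and M.~K.~Warmuth, ``Matrix exponentiated gradient updates for on-line learning and Bregman projection,'' \textit{J.\ Mach.\ Learn.\ Res.}, vol.~6, pp.~995--1018, 2005.

\bibitem{hr}
I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \textit{Proc.\ ACM--SIAM Symp.\ Discrete Algorithms}, 2016.

\bibitem{lrs}
T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \textit{Proc.\ Conf.\ Learning Theory}, 2015.

\bibitem{meckes}
E.~S.~Meckes and M.~W.~Meckes, ``Spectral measures of powers of random matrices,'' \textit{Electron.\ Commun.\ Probab.}, vol.~18, no.~78, 2013.

\bibitem{janson}
S.~Janson, \textit{Gaussian Hilbert Spaces}. Cambridge Univ.\ Press, 1997, ch.~5.

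\bibitem{es}
P.~Erd\H{o}s and G.~Szekeres, ``A combinatorial problem in geometry,'' \textit{Compositio Math.}, vol.~2, pp.~463--470, 1935.

\end{thebibliography}
\end{document}
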